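# Distributionally Robust Risk under Unshared Low-Rank Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confining matrix perturbations to shared row and column spaces can remove almost all of the worst-case increase in risk. We ask whether this is caused by the low rank or by the sharing. Under a Kronecker second-moment budget, it is the sharing. If the loss depends on $k$ linear features of the input, perturbations of rank at most $4\sqrt k$ with random row and column spaces give exactly the unrestricted worst-case risk. This holds in every dimension, without convexity or smoothness. The order $\sqrt k$ is optimal, and rank one suffices for all such losses if and only if $k\le2$. For sums of $t$ Kronecker products, the optimal order is $\sqrt{k\min\{k,t\}}$. Up to constants, we also determine the risk that convex losses retain at smaller ranks and the sample size needed for deterministic responses. The main tool is a randomized rank reduction that preserves linear constraints exactly and adds little variance in every direction.

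## 1 Introduction

In distributionally robust optimization (DRO), a decision is judged by its largest expected loss over a set of distributions near a nominal one. Let $\xi\sim\mathbb P$ be an observation with an $m_1\times m_2$ input, and let $f_\xi(Z)$ be the loss of a fixed decision when that input is displaced by $Z$. The adversary chooses the law of $Z$ given $\xi$, subject to a moment budget or a Wasserstein budget,

$$
\mathbb E[zz^\top]\preceq B\qquad\text{or}\qquad \mathbb E\|Z\|_F^2\le\rho^2, \tag{1.1}
$$

where $z=\operatorname{vec}(Z)$ and $B\succ0$.

Zhu, Wu and Xie [1] require $Z=UCV^\top$ with fixed factors $U,V$, and find the smallest such support that preserves the worst-case risk. Their model makes two restrictions at once: every perturbation has low rank, and all perturbations have the same row and column spaces. We keep only the first,

$$
\operatorname{rank}Z\le r\quad\text{almost surely}. \tag{1.2}
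$$

Two examples show what changes.

**Example 1.1** (Trace loss). Take $m\times m$ inputs, $B=I$ and $f(Z)=\operatorname{tr}Z/\sqrt m$. The unrestricted risk is $1$. The best shared $(r,r)$ support gives $\sqrt{r/m}$, so only the full space is lossless. Now add $\sqrt m$ to one uniformly chosen diagonal entry. This perturbation has rank one and loss $1$. It is feasible because its second moment is the projector onto the diagonal matrices.

**Example 1.2** (Classifiers). The softmax loss of a linear classifier with $k+1$ classes depends on $k$ linear features of an image. So does the loss of any network whose first layer is linear of width $k$. The weight matrices may have full rank, and they change with the decision. The constraint (1.2) does not refer to them, so one ambiguity set can serve all decisions.

This raises two questions. What rank preserves the worst-case risk when the row and column spaces are free? How much risk remains below that rank? After developing a rank reduction in Section 2, we obtain the following answers.

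- *Lossless ranks.* For $B=B_c\otimes B_r$ and any loss with $k$ features, rank $4\sqrt k$ is lossless (Theorem 3.1), and rank $\sqrt{2k}-O(1)$ can be necessary. If $B$ is within a factor $\chi$ of a sum of $t$ Kronecker products, the optimal order is $\sqrt{\chi k\min\{t,\chi k\}}$ (Theorem 3.3). For Kronecker budgets, rank one is always lossless exactly when $k\le2$ (Theorem 3.4).

- *Smaller ranks and the role of the budget.* For convex losses and Kronecker budgets, rank $r$ retains a fraction of order $\min\{1,r/\sqrt k\}$ of the risk increase, and this is optimal (Theorem 3.6). Under the Wasserstein budget the conclusion is reversed: low rank is costly, while sharing is cheap (Proposition 4.1).

- *Worst-case generation.* Any feasible perturbation can be converted, in polynomial time, to a feasible low-rank one with the same loss. For Kronecker budgets and balanced responses, one deterministic matrix per observation nearly suffices once the sample size is large compared with $\min\{m_1,m_2\}\sqrt k$. This order is necessary (Theorem 5.1).

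### 1.1 Related work

*Structured perturbations.* The closest work is [1], from which we take the budgets and the notion of losslessness. Its minimal lossless dimensions can equal the ambient ones for a single feature, whereas our ranks do not depend on $m_1,m_2$. Jiang et al. [2] also reduce moment DRO to one common subspace. Low-rank attacks on individual samples under norm constraints appear in [3]. For $B\propto I$, the moment budget defines a ball in the one-dimensional subspace robust Wasserstein distance of [4].

*Rank reduction.* Barvinok [5] and Pataki [6] show that a feasible semidefinite system with $k$ equations has a solution of rank at most $\sqrt{2k}$. Writing a matrix as a mixture of such solutions gives no dimension-free control of the second moment. Gaussian rounding [7] controls the variance but meets the equations only approximately. Unbiased low-rank approximations with optimal Frobenius error are given in [8, 9], and their stability under repeated multiplication is studied in [10]. Without equations, dominating a second moment by adding isotropic noise is related to the robustness of entanglement [11]. To our knowledge, no earlier result combines exact equations, rank $O(\sqrt k)$ and a dimension-free Loewner bound on the covariance, as Proposition 2.4 does.

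*Rounding and sketching.* Proposition 2.4 is a counterpart, for matrix rank, of Bansal's sub-isotropic rounding of vectors [12]. Its proof borrows the martingale steps of the cube method [13], the freezing of extreme eigenvalues from [14], and matrix multiplicative weights [15]. The additional step is a one-sided change of coordinates that removes the ambient dimension. A square-root law also arises when linear matrix families are learned from two-sided matrix-vector products [16], and our proof of Theorem 3.6 uses both sides in a similar spirit.

### 1.2 Organization

Section 2 sets up the model and proves the rank reduction. Sections 3 and 4 treat the two budgets. Section 5 concerns generation and deterministic responses.

### 1.3 Notation

Put $d:=m_1m_2$. For matrices $Z,X,G,\dots$, the letters $z,x,g,\dots$ denote their vectorizations. A block-diagonal matrix is vectorized by stacking its blocks. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_*$ for the nuclear norm. Ties in spectral decompositions are broken by a fixed Borel rule, so all sampling procedures below are Markov kernels.

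## 2 Unshared Low-Rank Ambiguity Sets

Let $R^{\rm M}$ and $R^{\rm W}$ be the suprema of $\mathbb Ef_\xi(Z)$ under the two budgets in (1.1). Let $R_r^{\rm M}$ and $R_r^{\rm W}$ be the suprema when (1.2) is added, and let $R_0:=\mathbb Ef_\xi(0)$. A rank $r$ is *lossless* if $R_r=R$. Except in Section 4, "feasible" refers to the moment budget.

**Assumption 2.1** (Linear features). We have $f_\xi(Z)=h_\xi(Fz)$, where $F\in\mathbb R^{k\times d}$ has rank $k\ge1$. The function $h$ is jointly measurable, and $|h_\xi(\phi)|\le\alpha(\xi)+L\|\phi\|^2$ with $\alpha$ integrable.

We call $B$ *$(t,\chi)$-separable* if

$$
B_0\preceq B\preceq\chi B_0,\qquad B_0=\sum_{l=1}^tB_{c,l}\otimes B_{r,l},\qquad B_{c,l},B_{r,l}\succeq0. \tag{2.1}
$$

Kronecker budgets, as used in the experiments of [1], have $t=\chi=1$. Adding white noise gives $t=2$ and $\chi=1$. Every $B\succ0$ is $(1,\chi)$-separable with $\chi$ equal to its condition number.

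The features use only a $k$-dimensional part of the budget. This part is the budget-transformed feature space of [1, Theorem 3.1]. The next lemma makes the remainder available for noise.

**Lemma 2.2** (Budget splitting). *Let $P:=BF^\top(FBF^\top)^{-1}F$, let $Z$ be feasible, and put $\bar z:=Pz$. Then $F\bar z=Fz$ and $\mathbb E[\bar z^\top B^{-1}\bar z]\le k$. If a random vector $\zeta$ satisfies*

$$
F\zeta=0,\qquad \mathbb E[\zeta\mid\xi,z]=0,\qquad \mathbb E[\zeta\zeta^\top]\preceq B,
$$

*then $\bar z+\zeta$ is feasible.*

*Proof of Lemma 2.2.* We have $FP=F$ and $PB=BP^\top=PBP^\top$. Therefore

$$
B=PBP^\top+(I-P)B(I-P)^\top .
$$

The first term dominates $\mathbb E[\bar z\bar z^\top]$, so $\mathbb E[\bar z^\top B^{-1}\bar z]\le\operatorname{tr}(B^{-1}PB)=k$. Since $\zeta=(I-P)\zeta$, the second term dominates $\mathbb E[\zeta\zeta^\top]$. The cross moments of $\bar z$ and $\zeta$ vanish. ∎

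### 2.1 Rank reduction with isotropic noise

Let $\mathcal X$ be the space of block-diagonal matrices with $t$ blocks of size $m_1\times m_2$. Let $\mathcal K\subseteq\mathcal X$ be a subspace of codimension at most $k$. Fix integers $a\ge2$ and $b\ge1$ such that

$$
\beta:=\max\Big\{1,\frac a{2t}+\frac12\Big\}-\frac{k+1}a>0. \tag{2.2}
$$

A *reduction* of $X\in\mathcal X$ is a finitely supported random $X'\in\mathcal X$ with

$$
X'-X\in\mathcal K,\qquad \mathbb EX'=X,\qquad \operatorname{rank}X'\le a+b-2 .
$$

We first control one quadratic form of the error.

**Lemma 2.3** (Capped spectral walk). *Let $G_j\in\mathcal X$ satisfy $\sum_jG_jG_j^\top\preceq I$, and put $w(E):=\sum_j\langle G_j,E\rangle^2$. Every $X\in\mathcal X$ has a reduction with*

$$
\mathbb E\,w(X'-X)\le\frac{\|X\|_*^2}{b\beta},\qquad \|X'-X\|_F^2\le\frac{2\|X\|_*^2}{b}.
$$

*Proof of Lemma 2.3.* Assume $X\ne0$ and set $\tau:=\|X\|_*/b$. A blockwise singular value decomposition gives $X=X_\ge+UY_0V^\top$. Here $X_\ge$ collects the singular values that are at least $\tau$, the matrices $U,V$ are block diagonal with orthonormal columns, and $Y_0$ is diagonal with entries in $(0,\tau)$.

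Starting from $Y_0$, we run a martingale on symmetric block-diagonal matrices $Y$ with $0\preceq Y\preceq\tau I$. Call an eigenvalue *active* if it lies in $(0,\tau)$. Let $\Pi$ be the projector onto the active eigenvectors. Denote its block ranks by $p_1,\dots,p_t$ and its total rank by $p$. If $p<a$, stop and return $X':=X_\ge+UYV^\top$.

Otherwise, let $\mathcal H$ be the space of symmetric block-diagonal $H$ with

$$
H=\Pi H\Pi,\qquad \operatorname{tr}H=0,\qquad UHV^\top\in\mathcal K .
$$

Since $p\ge a$,

$$
\dim\mathcal H\ge\sum_l\frac{p_l(p_l+1)}2-k-1\ge\max\Big\{p,\frac{p^2}{2t}+\frac p2\Big\}-k-1\ge p\beta .
$$

By Bessel's inequality, the sum of $w(UHV^\top)$ over an orthonormal basis of $\mathcal H$ is at most

$$
\sum_j\|\Pi U^\top G_jV\Pi\|_F^2\le\operatorname{tr}\Big[\Pi U^\top\Big(\sum_jG_jG_j^\top\Big)U\Big]\le p .
$$

Hence some $H\in\mathcal H$ has $\|H\|_F=1$ and $w(UHV^\top)\le1/\beta$.

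Let $s_\pm>0$ be the largest numbers with $0\preceq Y\pm s_\pm H\preceq\tau I$. Move to $Y+s_+H$ with probability $s_-/(s_++s_-)$, and to $Y-s_-H$ otherwise. This step has mean zero. It leaves the inactive eigenvectors unchanged and makes at least one more eigenvalue inactive. The walk therefore stops within $tm_1$ steps, with $\mathbb EX'=X$ and $X'-X\in\mathcal K$.

The trace of $Y$ is conserved, so $\|X'\|_*=b\tau$. If no eigenvalue is active at the end, then $\operatorname{rank}X'\le b$. Otherwise, at most $b-1$ singular values of $X'$ reach $\tau$, and at most $a-1$ others are nonzero. In both cases $\operatorname{rank}X'\le a+b-2$.

Throughout the walk, $\|Y\|_F^2\le\tau\operatorname{tr}Y\le\|X\|_*^2/b$. Martingale increments are orthogonal for both $w$ and the Frobenius norm, so the final $Y$ satisfies

$$
\mathbb E\,w(X'-X)\le\frac{\mathbb E\|Y\|_F^2-\|Y_0\|_F^2}{\beta}\le\frac{\|X\|_*^2}{b\beta}.
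$$

Finally, $\langle Y,Y_0\rangle\ge0$ gives $\|Y-Y_0\|_F^2\le2\|X\|_*^2/b$. ∎

A moment budget constrains all directions at once. The next result provides this control and replaces the nuclear norm by the Frobenius norm.

**Proposition 2.4** (Isotropic rank reduction). *Every $X\in\mathcal X$ has a reduction with*

$$
\operatorname{Cov}(x')\preceq\frac{5\|X\|_F^2}{4b\beta}\,I,\qquad \|X'-X\|_F^2\le\frac{22\,tm_1}{b}\|X\|_F^2. \tag{2.3}
$$

*It can be sampled with a number of arithmetic operations and spectral decompositions that is polynomial in $t,m_1,m_2$.*

*Proof of Proposition 2.4.* Normalize $\|X\|_F=1$ and put $\mu:=tm_1$. We may assume $a\le\mu$, since otherwise $X'=X$ works.

First fix $W\succeq0$ on $\mathcal X$ with $\operatorname{tr}W=1$, and write $W=\sum_jg_jg_j^\top$. The block-diagonal matrix

$$
A:=\sum_jG_jG_j^\top+\frac1{10\mu}I_\mu
$$

has trace $1.1$. Thus $\|A^{1/2}X\|_*^2\le\|A^{1/2}\|_F^2\|X\|_F^2=1.1$. Apply Lemma 2.3 to $A^{1/2}X$, the subspace $A^{1/2}\mathcal K$ and the matrices $A^{-1/2}G_j$. Multiplying the output by $A^{-1/2}$ gives a reduction $X+E$ of $X$ with

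$$
\mathbb E[e^\top We]\le\frac{1.1}{b\beta},\qquad \|e\|^2\le\omega:=\frac{22\mu}b. \tag{2.4}
$$

Now set $\eta:=1/(10\omega)$, $K:=\lceil2500\,\mu\beta\log(2td)\rceil$ and $\Sigma_0:=0$. For $n=1,\dots,K$, draw $e_n$ as in (2.4) with

$$
W=\frac{\exp(\eta\Sigma_{n-1})}{\operatorname{tr}\exp(\eta\Sigma_{n-1})},\qquad\text{and set}\quad \Sigma_n:=\Sigma_{n-1}+e_ne_n^\top .
$$

Return $X':=X+E_J$, where $J$ is independent and uniform on $\{1,\dots,K\}$. Each $e_n$ has conditional mean zero. Hence $X'$ is a reduction, $\operatorname{Cov}(x')=\mathbb E\Sigma_K/K$, and the second bound in (2.3) holds.

Since $\eta\|e_n\|^2\le0.1$, we have $\exp(\eta e_ne_n^\top)\preceq I+1.052\,\eta\,e_ne_n^\top$. The Golden–Thompson inequality and (2.4) give

$$
\mathbb E\operatorname{tr}\exp(\eta\Sigma_n)\le\Big(1+\frac{1.16\,\eta}{b\beta}\Big)\,\mathbb E\operatorname{tr}\exp(\eta\Sigma_{n-1}).
$$

By Jensen's inequality,

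$$
\frac{\lambda_{\max}(\mathbb E\Sigma_K)}K\le\frac{\log\mathbb E\operatorname{tr}\exp(\eta\Sigma_K)}{\eta K}\le\frac{220\,\mu\log(td)}{bK}+\frac{1.16}{b\beta}\le\frac5{4b\beta}.
$$

There are $K$ walks of at most $\mu$ steps each, and $\beta\le a\le\mu$. This proves the operation count. ∎

## 3 Moment Budgets

We now pay for the rank reduction with the budget that the features leave unused. The resulting perturbation has the same features as the original one almost surely, which is why the loss can be arbitrary.

**Theorem 3.1** (Lossless rank under moment budgets). *Let $B$ be $(t,\chi)$-separable, let $F\in\mathbb R^{k\times d}$ have rank $k$, and put*

$$
r:=\big\lfloor\min\{4\sqrt{\chi kt},\,6\chi k\}\big\rfloor. \tag{3.1}
$$

*For every feasible $Z$ there is a feasible $Z'$ such that, almost surely,*

$$
\operatorname{rank}Z'\le r,\qquad Fz'=Fz,\qquad \mathbb E[z'\mid\xi,z]=Pz .
$$

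*In particular, $R_r^{\rm M}=R^{\rm M}$ under Assumption 2.1.*

*Proof of Theorem 3.1.* Put $\kappa:=\chi k$. We first choose $a,b$ with

$$
b\beta\ge5\kappa/4,\qquad a+b-2\le r. \tag{3.2}
$$

One choice is

$$
a=\big\lceil\sqrt{6\kappa t}\,\big\rceil,\qquad b=\Big\lceil\tfrac54\sqrt{3\kappa t/2}\,\Big\rceil. \tag{3.3}
$$

It gives $\beta\ge a/(2t)-\kappa/a\ge a/(3t)\ge\sqrt{2\kappa/(3t)}$ and $a+b-2<3.99\sqrt{\kappa t}$. Another choice is $a=2k+2$ and $b=\lceil5\kappa/2\rceil$, which gives $\beta\ge1/2$ and $a+b-2\le6\kappa$. One of the two satisfies (3.2).

Define

$$
\Gamma:=\big[B_{c,1}^{1/2}\otimes B_{r,1}^{1/2},\ \dots,\ B_{c,t}^{1/2}\otimes B_{r,t}^{1/2}\big],\qquad\text{so that}\quad \Gamma\Gamma^\top=B_0 .
$$

If $X\in\mathcal X$ has blocks $X_l$, then $\Gamma x$ is the vectorization of $\sum_lB_{r,l}^{1/2}X_lB_{c,l}^{1/2}$. This matrix has rank at most $\operatorname{rank}X$.

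Let $\bar z:=Pz$ and $x:=\Gamma^\top B_0^{-1}\bar z$. Then

$$
\Gamma x=\bar z,\qquad \|x\|^2=\bar z^\top B_0^{-1}\bar z\le\chi\,\bar z^\top B^{-1}\bar z. \tag{3.4}
$$

Conditionally on $(\xi,z)$, apply Proposition 2.4 to $X$ with $\mathcal K:=\ker(F\Gamma)$, and set $z':=\Gamma x'$. Then $\operatorname{rank}Z'\le r$. The noise $\zeta:=z'-\bar z$ has conditional mean zero and satisfies $F\zeta=0$. By (2.3), (3.2) and (3.4),

$$
\mathbb E[\zeta\zeta^\top\mid\xi,z]\preceq\frac{\|x\|^2}{\kappa}B_0\preceq\frac{\bar z^\top B^{-1}\bar z}{k}\,B .
$$

The first part of Lemma 2.2 now gives $\mathbb E[\zeta\zeta^\top]\preceq B$. Its second part shows that $Z'$ is feasible. ∎

The rank in (3.1) depends on $F$ only through $k$. If every decision in a model has at most $k$ features, the restricted and unrestricted DRO problems therefore have the same objective and the same minimizers. The theorem also applies to convex losses with no feature structure.

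**Corollary 3.2** (Comparison with arbitrary subspaces). *Let $B$ be $(t,\chi)$-separable, and let the losses be convex with quadratic growth. With $r$ as in (3.1), $R_r^{\rm M}$ is at least the worst-case risk of perturbations confined to any subspace of dimension $k$. For a Kronecker budget, rank $r$ is thus at least as strong as every subspace of dimension at most $r^2/16$.*

*Proof of Corollary 3.2.* Let the columns of $S$ be a basis of the subspace, and take $F:=S^\top B^{-1}$. Then $PS=S$. For $Z$ in the subspace, Theorem 3.1 gives $\mathbb E[Z'\mid\xi,Z]=Z$. Jensen's inequality concludes the proof. ∎

Let $r_*(k,t,\chi)$ be the least rank that is lossless for all dimensions, all nominal laws, all $(t,\chi)$-separable budgets and all losses with at most $k$ features. Put

$$
\bar r:=\sqrt{\chi k\min\{t,\chi k\}} .
$$

The next theorem shows that (3.1) has the right order in all three parameters.

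**Theorem 3.3** (Minimal lossless rank). *For all $k,t,\chi\ge1$,*

$$
\frac{\bar r}6\le r_*(k,t,\chi)\le6\bar r,\qquad \Big\lfloor\frac{\sqrt{8k+1}-1}2\Big\rfloor\le r_*(k,1,1)\le4\sqrt k .
$$

*Moreover, some instance with these parameters has a convex loss, $R_0=0<R^{\rm M}$, and $R_r^{\rm M}\le(6r/\bar r)R^{\rm M}$ for every $r$.*

*Proof of Theorem 3.3.* The upper bounds follow from Theorem 3.1.

For the first lower bound, put $\kappa:=\chi k$. Let $u$ be the largest power of two with $u\le\min\{t,\kappa\}$, and let $n$ be the largest power of two with $D:=un^2\le\kappa$. Then $m:=un$ satisfies $m^2=uD>\bar r^2/8$.

Take a diagonal matrix whose diagonal is a row of a $u\times u$ Hadamard matrix, and form its Kronecker product with $\log_2n$ factors chosen from

$$
\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&\pm1\\1&0\end{pmatrix}.
$$

This yields $D$ orthogonal $m\times m$ matrices. They are pairwise Frobenius-orthogonal and block diagonal with $u$ blocks of size $n$. Divide them by $\sqrt m$ to obtain orthonormal $G_1,\dots,G_D$ with

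$$
\langle G_j,Z\rangle^2\le\frac{\|Z\|_*^2}m\le\frac{\operatorname{rank}Z}{m}\|Z\|_F^2. \tag{3.5}
$$

Let $\Pi_l$ be the coordinate projector of block $l$. Put $k':=\min\{k,D\}$ and $\chi':=D/k'\in[1,\chi]$, and define

$$
B_0:=\sum_{l=1}^u\Pi_l\otimes\big[\Pi_l+m^{-2}(I-\Pi_l)\big],\qquad B:=B_0+(\chi'-1)\sum_{j\le k'}g_jg_j^\top .
$$

Since $B_0g_j=g_j$, the budget $B$ is $(t,\chi)$-separable. Also $\operatorname{tr}B\le D+1+(D-k')\le2D$.

Take $f(Z):=\max_{j\le k'}\langle G_j,Z\rangle^2$. The perturbation $\sqrt D\,G_J$, with $J$ uniform on $\{1,\dots,k'\}$, is feasible, so $R^{\rm M}\ge D$. By (3.5),

$$
R_r^{\rm M}\le\frac rm\operatorname{tr}B\le\frac{2r}mR^{\rm M}\le\frac{6r}{\bar r}R^{\rm M}.
$$

For the second lower bound, let $n(n+1)/2\le k$. On $n\times n$ inputs, take $B=I$ and $f(Z):=\max\{0,\lambda_{\min}(Z+Z^\top)\}$. The feasible matrix $I/\sqrt n$ has positive loss. A singular $Z$ has loss zero, because $Zv=0$ implies $v^\top(Z+Z^\top)v=0$. Hence $r_*(k,1,1)\ge n$. ∎

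For rank one, the threshold can be found exactly. It covers linear classifiers with two or three classes.

**Theorem 3.4** (Rank-one perturbations). *We have $r_*(1,t,1)=1$ for every $t$. For Kronecker budgets, $r_*(k,1,1)\le k$, and $r_*(k,1,1)=1$ if and only if $k\le2$.*

*Proof of Theorem 3.4.* Let $k=\chi=1$, with feature $g^\top z$. Diagonalizing the factors in (2.1) gives $B=\sum_ja_ja_j^\top$, where each $A_j$ has rank one. Draw $J=j$ with probability $(g^\top a_j)^2/g^\top Bg$, independently of $(\xi,z)$, and put

$$
z':=\frac{g^\top z}{g^\top a_J}\,a_J .
$$

Then $g^\top z'=g^\top z$ and $\mathbb E[z'z'^\top]\preceq\dfrac{\mathbb E(g^\top z)^2}{g^\top Bg}\,B\preceq B$.

Now let $B=B_c\otimes B_r$. The map $Z\mapsto B_r^{-1/2}ZB_c^{-1/2}$ preserves rank, so we may assume $B=I$. After an invertible change of features, $\phi:=Fz$ has coordinates $\langle G_j,Z\rangle$ with orthonormal $G_j$. Then $\mathbb E[\phi\phi^\top]\preceq I$.

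We first reduce to $k\times k$ inputs. Let $\Pi$ project onto the range of $\sum_jG_j^\top G_j$. Consider the matrices $S\succeq0$ on this range with

$$
\operatorname{tr}(G_iSG_j^\top)=\delta_{ij},\qquad 1\le i\le j\le k .
$$

They form a compact convex set that contains $\Pi$. By [5, 6], an extreme point of the semidefinite cone cut by $M$ linear equations has a rank $p$ with $p(p+1)/2\le M$. Here this gives $p\le k$. Write $\Pi$ as a convex combination of extreme points and factor each of them. We obtain a finitely supported random $V\in\mathbb R^{m_2\times k}$ such that $\mathbb E[VV^\top]\preceq I$ and the $G_jV$ are orthonormal.

Repeat the argument on the left, conditionally on $V$. This gives $U\in\mathbb R^{m_1\times k}$ such that $\mathbb E[UU^\top\mid V]\preceq I$ and the matrices $H_j:=U^\top G_jV$ are orthonormal. Draw $(U,V)$ independently of $(\xi,z)$. Suppose that a random $k\times k$ matrix $C$ satisfies

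$$
\langle H_j,C\rangle=\phi_j\ \text{ for all }j,\qquad \mathbb E[cc^\top\mid U,V]\preceq I. \tag{3.6}
$$

Then $Z':=UCV^\top$ has features $\phi$, and $\mathbb E[z'z'^\top]\preceq\mathbb E[VV^\top\otimes UU^\top]\preceq I$. The choice $C=\sum_j\phi_jH_j$ proves $r_*(k,1,1)\le k$.

For $k=2$, we find a singular $C$ that satisfies (3.6). Split $\mathbb R^{2\times2}$ into the orthogonal planes $\mathcal E_+$ and $\mathcal E_-$ of scaled rotations and scaled reflections. The components of $C$ satisfy

$$
2\det C=\|C_+\|_F^2-\|C_-\|_F^2 .
$$

Rotate the pair $(H_1,H_2)$, and $\phi$ with it, so that the components of $H_1,H_2$ in $\mathcal E_+$ are orthogonal. Their components in $\mathcal E_-$ are then orthogonal too. Hence $H_j\in\operatorname{span}(E_j^+,E_j^-)$ for suitable orthonormal bases $E_1^\pm,E_2^\pm$ of $\mathcal E_\pm$.

For $j=1,2$, choose $A\in\{(E_j^+\pm E_j^-)/\sqrt2\}$ with probability $\langle H_j,A\rangle^2$, and put $Y_j:=A/\langle H_j,A\rangle$. Then $\langle H_i,Y_j\rangle=\delta_{ij}$. The four candidates for $A$ are orthonormal, so

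$$
\mathbb E[y_1y_1^\top+y_2y_2^\top\mid U,V]\preceq I .
$$

Given $U,V,Y_1,Y_2$, the second moment of $\phi$ is still at most $I$. Thus $C:=\phi_1Y_1+\phi_2Y_2$ satisfies (3.6). It has $\|C_+\|_F=\|C_-\|_F$, so $\det C=0$.

For $k\ge3$, Theorem 3.3 gives $r_*(k,1,1)\ge2$. ∎

**Remark 3.5** (Stationary budgets). The first paragraph of the proof applies to any decomposition $B=\sum_ja_ja_j^\top$ and gives rank $\max_j\operatorname{rank}A_j$. By the spectral representation and Carathéodory's theorem, the covariance of a stationary field on the grid has such a decomposition into plane waves, which have rank at most two. Under a stationary budget, one random plane wave is therefore lossless for every single-feature loss.

Below the lossless rank, a nonconvex loss may retain nothing, as the last example in the proof of Theorem 3.3 shows. Convex losses degrade gradually.

**Theorem 3.6** (Retained risk at smaller ranks). *Suppose that Assumption 2.1 holds, the losses are convex, and $B$ is $(t,1)$-separable. Put $\gamma:=\min\{k,12\sqrt{kt}\}$. For every $r\ge1$,*

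$$
R_r^{\rm M}-R_0\ge\frac r{r-1+\gamma}\,(R^{\rm M}-R_0).
$$

*Consequently, the best guaranteed fraction lies between $\frac1{13}\min\{1,r/\bar r\}$ and $\min\{1,6r/\bar r\}$.*

*Proof of Theorem 3.6.* Let $Z$ be feasible, and define $\bar z$ and $x$ as in (3.4), with $B_0=B$. Lemma 2.2 gives

$$
\mathbb E[xx^\top]\preceq\Gamma^\top B^{-1}\Gamma\preceq I,\qquad \sum_lk_l\le k,\quad\text{where }k_l:=\mathbb E\|X_l\|_F^2 .
$$

We construct $\hat X$ of rank at most one with $\mathbb E[\hat X\mid\xi,z]=X$ and $\mathbb E[\hat x\hat x^\top]\preceq\gamma I$.

For the bound $k$, pick coordinate $i$ with probability $x_i^2/\|x\|^2$. Set that coordinate to $\|x\|^2/x_i$ and all others to zero, with $\hat x=0$ if $x=0$. The conditional second moment is at most $\|x\|^2I$.

For the bound $12\sqrt{kt}$, discard the blocks with $k_l=0$. Let $Q_l$ project onto the eigenvectors of $\mathbb E[X_l^\top X_l]$ with eigenvalues above $\sqrt{k_l}$, so that $\operatorname{rank}Q_l\le\sqrt{k_l}$. The pieces $X_l^+:=X_lQ_l$ and $X_l^-:=X_l(I-Q_l)$ satisfy

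$$
\mathbb E[X_l^+X_l^{+\top}]\preceq(\operatorname{rank}Q_l)I\preceq\sqrt{k_l}\,I,\qquad \mathbb E[X_l^{-\top}X_l^-]\preceq\sqrt{k_l}\,I .
$$

For every fixed $G$, we also have $\mathbb E\langle G,X_l^\pm\rangle^2\le\min\{1,k_l\}\|G\|_F^2\le\sqrt{k_l}\|G\|_F^2$.

A standard Gaussian vector $v$ satisfies $\mathbb E(v^\top Mv)^2\le(\operatorname{tr}M)^2+2\|M\|_F^2$. Apply this with $M=G^\top X_l^+$ and $M=X_l^-G^\top$. It follows that the unbiased rank-one estimates $X_l^+vv^\top$ and $vv^\top X_l^-$ each have second moment at most $3\sqrt{k_l}\,I$.

Put $s:=\sum_l\sqrt{k_l}\le\sqrt{kt}$. Choose the piece $(l,\pm)$ with probability $\sqrt{k_l}/(2s)$, divide its estimate by that probability, and place it in block $l$. The result is unbiased and has second moment at most $12sI$.

Now average $r$ conditionally independent copies of $\Gamma\hat x$. The average has rank at most $r$, conditional mean $\bar z$, and second moment at most $\frac{r-1+\gamma}rB$. Use it with probability $r/(r-1+\gamma)$, and use zero otherwise. This perturbation is feasible, and Jensen's inequality gives the stated bound. The last assertion follows from $\gamma\le12\bar r$ and Theorem 3.3. ∎

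## 4 Wasserstein Budgets

A Wasserstein budget charges the noise and the features to the same total, so Lemma 2.2 has no analogue. For the trace loss of Example 1.1, $R^{\rm W}=\rho$, while $R_r^{\rm W}=\rho\sqrt{r/m}$ for $r\le m$. Thus no rank is lossless in all dimensions, even for $k=1$. In contrast, sharing costs little.

**Proposition 4.1** (Cost of sharing under Wasserstein budgets). *Suppose that Assumption 2.1 holds, $F$ has orthonormal rows $g_j^\top$, and each $h_\xi$ is $L_0$-Lipschitz. For every $s\le\min\{m_1,m_2\}$, there is a shared $(s,s)$ support whose worst-case risk $R_S^{\rm W}$ satisfies*

$$
R_S^{\rm W}\ge R_r^{\rm W}-L_0\,\rho\sqrt{2rk/s}.
$$

*Proof of Proposition 4.1.* Let $U$ and $V$ contain the leading $s$ eigenvectors of $\sum_jG_jG_j^\top$ and $\sum_jG_j^\top G_j$. Both sums have trace $k$, so their remaining eigenvalues are at most $k/s$.

Suppose that $\operatorname{rank}Y\le r$ and $U^\top Y=0$, and let $\Pi$ project onto the range of $Y$. Then

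$$
\|Fy\|^2=\sum_j\langle\Pi G_j,Y\rangle^2\le\|Y\|_F^2\operatorname{tr}\Big[\Pi\sum_jG_jG_j^\top\Big]\le\frac{rk}s\|Y\|_F^2 .
$$

The same bound holds if $YV=0$. For $Z$ of rank at most $r$, apply it to the two orthogonal terms in

$$
Z-UU^\top ZVV^\top=(I-UU^\top)Z+UU^\top Z(I-VV^\top).
$$

Projection onto the support therefore changes the features by at most $\sqrt{2rk/s}\,\|Z\|_F$. It does not increase the energy, and $\mathbb E\|Z\|_F\le\rho$. ∎

Example 1.1 shows that no such bound holds under the moment budget.

## 5 Worst-Case Generation

The proof of Theorem 3.1 is a generation method. Given a response from any worst-case solver, form $x$ by (3.4), sample $x'$ by Proposition 2.4, and return $\Gamma x'$. Observations are processed separately, and the loss is never evaluated. Every loss value is preserved, so any risk certificate for the original responses, such as the one in [1, Section 5], remains valid.

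The output is randomized. We next show that a large sample can replace this randomness, because different observations can use different subspaces. Let $\mathbb P$ have atoms $\xi_1,\dots,\xi_N$ with masses $p_i$. For deterministic responses $Z_i$ with $\sum_ip_iz_iz_i^\top\preceq B$, define the budget shares

$$
\ell_i:=p_i\,(Pz_i)^\top B^{-1}Pz_i .
$$

By Lemma 2.2, they sum to at most $k$. Call the responses *balanced* if every $\ell_i\le k/N$.

**Theorem 5.1** (Deterministic low-rank responses). *Let $B=B_c\otimes B_r$, $m:=\min\{m_1,m_2\}$ and $\delta:=(1+15m/\sqrt k)\max_i\ell_i$. There are deterministic $Z_i'$ with*

$$
\operatorname{rank}Z_i'\le4\sqrt k,\qquad Fz_i'=Fz_i,\qquad \sum_ip_iz_i'z_i'^\top\preceq(1+\sqrt\delta)^2B .
$$

*For balanced responses, $\delta\le(k+15m\sqrt k)/N$. Conversely, let $m$ be a power of two, let $k\le m^2$, and let $k$ divide $N$. Then there is a balanced instance in which the first two conditions force the budget to grow by a factor of at least $m\sqrt k/(4N)$.*

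*Proof of Theorem 5.1.* The case $\delta=0$ is trivial. Transposing if necessary, assume $m=m_1$. Draw the $Z_i'$ independently as in Theorem 3.1, with the parameters (3.3), and put $v_i:=\sqrt{p_i}\,B^{-1/2}z_i'$. These vectors have finite support and satisfy $\sum_i\mathbb E[v_iv_i^\top]\preceq I$. Since $b\ge1.5\sqrt k$, unbiasedness and (2.3) give

$$
\mathbb E\|v_i\|^2\le(1+22m/b)\,\ell_i\le\delta .
$$

Add finitely many deterministic vectors of squared norm at most $\delta$, so that the second moments sum to $I$.

Marcus, Spielman and Srivastava [17, Theorem 1.4] prove the following. If independent, finitely supported vectors satisfy $\sum_i\mathbb E[v_iv_i^\top]=I$ and $\mathbb E\|v_i\|^2\le\delta$, then $\sum_iv_iv_i^\top\preceq(1+\sqrt\delta)^2I$ with positive probability. Any such outcome gives the required responses.

For the converse, take $B=I$, $p_i=1/N$, and the features $G_1,\dots,G_k$ of (3.5) constructed with $u=1$ and $n=m$. Assign the response $\sqrt k\,G_j$ to $N/k$ observations for each $j$. These responses are feasible and balanced. By (3.5), a matrix $Z_i'$ of rank at most $4\sqrt k$ with the same features has $\|Z_i'\|_F^2\ge m\sqrt k/4$. The largest eigenvalue of $\sum_ip_iz_i'z_i'^\top$ is at least $p_1\|Z_1'\|_F^2\ge m\sqrt k/(4N)$. ∎

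## 6 Closing Remarks

Under a moment budget, a small rank can preserve the full distribution of the loss even when every proper shared support lowers the worst-case risk. The required rank is governed by the number of features and the Kronecker structure of the budget, and it does not grow with the input size. A rank constraint alone may therefore leave a moment ambiguity set exactly as conservative as before. Under a Wasserstein budget, the rank constraint itself removes risk.

We have not determined the leading constant. For Kronecker budgets, the limit points of $r_*(k,1,1)/\sqrt k$ lie between $\sqrt2$ and $4$. It remains open whether the Barvinok–Pataki value $\sqrt2$ is the correct one.
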